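# A dimension-free speed-up of MCMC by neural control variates for norm-bounded analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether neural control variates can shorten the running time of MCMC in high dimension, once their construction and evaluation are paid for. The prior is Gaussian. The log-likelihood and the integrand are explicitly given networks of bounded depth, with bounded analytic activations, input weights bounded in $\ell^2$ and hidden weights bounded in $\ell^1$. Width and dimension are arbitrary. We construct control variates that give root mean squared error $\varepsilon$ in $O(S\varepsilon^{-2+c})$ arithmetic operations, where $S$ is the size of the networks and $c>0$. If the activations after the first layer are entire, the cost is $O(S\varepsilon^{-1-\delta})$ for every $\delta>0$, an almost quadratic speed-up. Neither exponents nor constants depend on dimension or width. An exponent below 2 is also obtained for spatial Gaussian process classification with logistic link, bounded site density and exponentially decaying covariance, for any number of observations. Control variates with one hidden layer, evaluated neuron by neuron, cannot give such a gain uniformly over the network class.

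*Keywords:* variance reduction, MCMC, control variates, deep neural networks, curse of dimensionality.

## 1. Introduction

Posterior expectations in high dimension are usually computed by Markov chain Monte Carlo (MCMC). One runs a chain $(X_k)$ with invariant law $\pi$ on $\mathbb R^d$ and estimates $\pi(f)=\int f\,d\pi$ by $\pi_N(f)=N^{-1}\sum_{k<N}f(X_k)$. The error is governed by the asymptotic variance
$$V_\infty(f)=\lim_{N\to\infty}N\operatorname{Var}_\pi[\pi_N(f)],$$
and accuracy $\varepsilon$ takes about $V_\infty(f)\varepsilon^{-2}$ steps. The method of control variates replaces $f$ by $f-g$, where $\pi(g)$ is zero or negligible. Common choices of $g$ are built from polynomials [2, 17], kernels [19] and neural networks [21].

A smaller variance is useful only if it saves time. The total cost of accuracy $\varepsilon$ is
$$\text{cost of constructing }g\;+\;(\text{cost of one step, including }g)\cdot V_\infty(f-g)\,\varepsilon^{-2}.\tag{1.1}$$
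Belomestny, Goldman, Naumov and Samsonov [7] train a deep Stein control variate on $n$ samples by empirical spectral variance minimisation [8]. For data of smoothness $s+1$ they bound the variance by $n^{-s/(2s+d)}$, up to logarithms. Their network has about $n^{d/(2s+d)}$ weights. The resulting bound on the second term of (1.1) therefore *increases* with $n$ as soon as $d>s$. They name the trade-off between time and accuracy as a topic for further work.

In this paper we bound the whole of (1.1), with exponents and constants free of $d$. Let $\gamma$ be the standard Gaussian measure and let $\pi\propto e^{-V}\gamma$. Our results are the following.

* Let $V$ and $f$ be norm-bounded analytic networks of bounded depth and size $S$. Then the total cost is $O(S\varepsilon^{-2+c})$ for some $c>0$. It is $O(S\varepsilon^{-1-\delta})$ for every $\delta>0$ if the activations after the first layer are entire (Theorems 1 and 2). The latter case includes norm-bounded logistic or $\tanh$ networks with one hidden layer.
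* In that setting $V$ is bounded. Theorem 3 treats log-concave latent Gaussian models with bounded analytic scores and exponentially decaying correlations, on designs of polynomial growth. There $V$ may grow with the number of observations and no weak-coupling condition is needed. The exponent is again below 2.
* Sums of ridge functions, evaluated term by term, cannot give such a gain uniformly over the network class (Theorem 4).

The main idea is already visible for a power $V^k$, where $V$ is an average of many bounded neurons. Subsampling the neurons gives $V=\sum_lV_l$, where $V_l$ has $2^l$ neurons and size $2^{-l/2}$. We keep the products $V_{l_1}\cdots V_{l_k}$ with $l_1+\dots+l_k\le J$. Their sum has squared error about $2^{-J}$, and it can be written in two ways. Multiplied out, it has about $2^J$ terms, each depending on only $k$ directions, so its Gaussian mean can be computed. Left in factored form, it is a deep network only polylogarithmically larger than $V$, so it is cheap to evaluate. With $2^J\approx1/\varepsilon$, both terms in (1.1) are about $S/\varepsilon$.

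Several earlier works are close to ours.

* Kernel control functionals beat the Monte Carlo rate in the number of samples, with a gain in the exponent that vanishes as $d$ grows [19].
* Quasi-Monte Carlo rules have dimension-free rates for posteriors [11] and for analytic networks [16]. They need the influence of the coordinates to decay, for example summability over $j$ of the largest weight attached to $x_j$. Our class is rotation invariant and has no such decay.
* Wu et al. [24] estimate the Gaussian mean of a wide *random* network with polynomial activations. They gain a factor of the width over sampling and retain the exponent $\varepsilon^{-2}$. Their weight scaling differs from ours, and our bounds hold for every network in the class.
* Subquadratic algorithms are known for certain discrete spin systems of bounded degree [1, 9].
* The interpolation method [5], applied to Gaussian integrals in [6], computes all Taylor terms up to order $\log(1/\varepsilon)$. For a dense network this enumeration costs $S^{O(\log(1/\varepsilon))}$.

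We know of no earlier worst-case bound with exponent below 2 that is uniform over the present class.

The proof uses several known devices: Maurey's sampling argument [3, 4, 20], Smolyak's truncation [15, 22], Barvinok's change of variable [5], median lattice rules [14], the reading of Langevin steps as network layers [18], and multilevel Monte Carlo [12, 13]. The new element is the control variate with the two representations described above.

Section 2 fixes notation and Section 3 gives the construction. Section 4 lists the assumptions, Section 5 states the results and Section 6 discusses their limits. The proofs are in Section 7, apart from a quadrature lemma in Appendix A.

## 2. Notations and definitions

**Norms.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector and the largest absolute *row sum* of a matrix. The entrywise product is $\odot$. For a real interval $I$, let $\mathcal N_r(I)=\{z\in\mathbb C:\operatorname{dist}(z,I)<r\}$. For $\boldsymbol l\in\mathbb N_0^k$, let $|\boldsymbol l|=\sum_vl_v$. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the parameters in the assumptions and on the chosen exponents.

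**Networks.** A network with $p$ neurons consists of input weights $a_i\in\mathbb R^d$, biases $b_i\in\mathbb R$, activations $\sigma_i$ and a strictly lower triangular matrix $W=(w_{ij})$. For $t\in[0,1]$ put
$$s_i(t,x)=\langle a_i,x\rangle+b_i+t\sum_{j<i}w_{ij}\,\sigma_j(s_j(t,x)),\qquad F(t,x)=\sigma_p(s_p(t,x)).\tag{2.1}$$
The network computes $F(x)=F(1,x)$. Its depth is the length of the longest path in the graph of $W$. Its size is
$$S=p+\#\{(i,j):w_{ij}\ne0\}+d\,(1+\#\{i:a_i\neq0\}).$$

**Cost.** We count operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$, square roots and uniform or normal draws cost one unit. So does rounding, which we apply only to numbers of size polynomial in the budget. The Taylor coefficients of an activation up to order $q$ at a real point cost $O((q+1)^2)$ units, as they do for the usual activations. One evaluation of $F$ thus costs $O(S)$. The algorithms may read the weights.

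## 3. The algorithm and control variates

**Tree expansion.** Define $u_q(x)\in\mathbb R^p$ by $u_{q,i}(x)=\sigma_i^{(q)}(\langle a_i,x\rangle+b_i)/q!$. Let $\mathcal T_k$ be the set of rooted plane trees with $k$ edges, so that $|\mathcal T_k|\le4^k$. Number the vertices of $\mathsf t\in\mathcal T_k$ by $0,\dots,k$ in depth-first preorder. Let $q(v)$ be the number of children of $v$ and let $\mathrm{pa}(v)$ be its parent. For $p\times p$ matrices $A_1,\dots,A_k$ set
$$F_k(x;A_1,\dots,A_k)=\sum_{\mathsf t\in\mathcal T_k}\ \sum_{i_1,\dots,i_k=1}^p\ \prod_{v=0}^ku_{q(v),i_v}(x)\prod_{v=1}^k(A_v)_{i_{\mathrm{pa}(v)}\,i_v},\qquad i_0=p.\tag{3.1}$$
For small $t$, the outputs $y_i=\sigma_i(s_i)$ satisfy $y_i=\sum_qu_{q,i}\,(t(Wy)_i)^q$. Comparing coefficients shows, by induction on $k$, that $F_k(x):=F_k(x;W,\dots,W)$ is the coefficient of $t^k$ in $F(t,x)$.

**Sparsification.** Let $r_i=\sum_j|w_{ij}|$. Independently for every label $v\ge1$ and every row $i$ with $r_i>0$, draw i.i.d. indices $j_1,j_2,\dots$ with law $|w_{ij}|/r_i$. Let $W_v^l$ be the matrix whose $i$-th row is
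$$r_i\,2^{-l}\sum_{\nu\le2^l}\operatorname{sign}(w_{ij_\nu})\,e_{j_\nu}^\top,$$
and whose $i$-th row is zero if $r_i=0$. Put $\Delta_v^0=W_v^0$ and $\Delta_v^l=W_v^l-W_v^{l-1}$. The support of $\Delta_v^l$ lies in that of $W$, and each row has at most $2^l$ non-zero entries. Our approximation of $F$ is
$$G(x)=\sum_{k=0}^K\omega_k\sum_{\boldsymbol l\in\mathbb N_0^k,\ |\boldsymbol l|\le J}F_k(x;\Delta_1^{l_1},\dots,\Delta_k^{l_k}),\tag{3.2}$$
with the explicit weights $\omega_k\in[0,1]$ of Lemma 5.

> **Algorithm 1.**
> **Input:** a network $F$, a budget $n\ge2$, and parameters $\delta\in(0,1/8]$, $\eta\in(0,1]$.
> 1. Set $J=\lceil(1-\delta)\log_2n\rceil$ and $K=\lfloor\eta J\rfloor$.
> 2. Draw $\Delta_v^l$ for $v\le K$ and $l\le J$.
> 3. Multiply out (3.2), integrate each product against $\gamma$ by Lemma 9, and call the sum $\mu$.
>
> **Output:** the number $\mu$ and the function $G$, to be evaluated by Lemma 7.

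**The control variate.** Let $\pi=Z^{-1}e^{-V}\gamma$ with $|V|,|f|\le B$. Apply Algorithm 1 to $F^0=e^{-V}$ and $F^1=fe^{-V}$, obtaining $(\mu^0,G^0)$ and $(\mu^1,G^1)$. Let $\hat\theta$ be the projection of $\mu^1/\max(\mu^0,e^{-B})$ onto $[-B,B]$, and set
$$g_n=e^{V}\big\{G^1-\mu^1-\hat\theta\,(G^0-\mu^0)\big\}.\tag{3.3}$$
When the means $\mu^j$ are exact, this is a first-order Stein control variate. Indeed, if $\Delta\varphi-\langle x,\nabla\varphi\rangle$ equals the expression in braces, then $g_n=\operatorname{div}\Phi+\langle\nabla\log\pi,\Phi\rangle$ with $\Phi=e^V\nabla\varphi$. The field $\Phi$ is never computed.

## 4. Assumptions

Fix $B,\Lambda\ge1$ and $\tau\in(0,1]$. We first state the conditions on a network.

**(NB)** We have $\|a_i\|\le B$ and $\|W\|_\infty\le B$. For each $i$, some interval $I_i$ contains $s_i(t,x)$ for all $t\in[0,1]$ and all $x$. The function $\sigma_i$ is real on $I_i$, and is holomorphic and bounded by $B$ on $\mathcal N_\tau(I_i)$.

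**(ST)** With $D=\operatorname{diag}(\sigma_i'(s_i(t,x)))$, we have $\|(\mathrm I-tWD)^{-1}\|_\infty\le\Lambda$ for all $t\in[0,1]$ and all $x$.

**(EN)** The depth is at most $L$. If row $i$ of $W$ is non-zero, then $\sigma_i$ is entire and $|\sigma_i|\le M(r)$ on $\mathcal N_r(I_i)$ for all $r>0$. Here $M$ is a given finite function.

Under (NB), depth at most $L$ implies (ST), because $(WD)^{L+1}=0$ and $\|WD\|_\infty\le B^2/\tau$. Thus (NB) and (ST) cover norm-bounded $\tanh$ and logistic networks of fixed depth.

Condition (EN) adds no restriction on the first layer. Later layers may use $\operatorname{erf}$, $\sin$ or Gaussian activations, and also polynomials or $\exp$ when $a_i=0$. An example is the mean squared misfit of such a network to bounded data.

**Markov chain assumption.**

**(SG)** The kernel $\mathsf P$ is $\pi$-reversible, and $\pi(h(\mathrm I-\mathsf P)h)\ge\kappa\operatorname{Var}_\pi h$ for all $h\in L^2(\pi)$, where $\kappa\in(0,1]$. One transition costs $O(S)$. The chain starts from $\gamma$ and is independent of Algorithm 1.

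If $|V|\le B$, the preconditioned Crank–Nicolson sampler [10], with proposal $\varrho x+\sqrt{1-\varrho^2}\,\xi$ and $\varrho\in[0,1)$, satisfies (SG) in every dimension. Its Dirichlet form is at least $Z^{-1}e^{-B}(1-\varrho)\operatorname{Var}_\gamma h$, while $\operatorname{Var}_\pi h\le Z^{-1}e^B\operatorname{Var}_\gamma h$. So one can take $\kappa=(1-\varrho)e^{-2B}$.

**Latent Gaussian models.**

**(LG)** We have
$$V(x)=\sum_{i=1}^m\lambda_i\ell_i(\langle a_i,x\rangle),\qquad f(x)=\sum_{i=1}^mv_i\phi_i(\langle a_i,x\rangle),$$
with $\lambda_i\ge0$, $\|a_i\|\le B$ and $\sum_i|v_i|\le B$. The $\ell_i$ are convex. The functions $\ell_i'$ and $\phi_i$ are real on $\mathbb R$, and are holomorphic and bounded by $B$ on $\mathcal N_\tau(\mathbb R)$. They count as activations in the cost model. For some pseudometric $\mathsf d$ on $\{1,\dots,m\}$, all $i$ and all $r\ge0$,
$$\sum_j\lambda_j|\langle a_i,a_j\rangle|\,e^{\mathsf d(i,j)}\le B,\qquad\sum_{j:\,\mathsf d(i,j)\le r}\lambda_j\le B(1+r)^B.\tag{4.1}$$

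The main example is Gaussian process classification with the logistic link. The sites lie in a Euclidean space of fixed dimension, with a bounded number per unit cube. The covariance $\langle a_i,a_j\rangle$ decays exponentially, and $\mathsf d$ is a multiple of the distance between sites. Training sites have $\lambda_i=1$, test sites have $\lambda_i=0$, and $f$ is the average test likelihood. Then $B$ does not depend on the number of sites. Taking $\mathsf d=0$ covers logistic regression with any bounded covariates and bounded total weight $\sum_i\lambda_i$.

## 5. VR rates and total cost

We begin with the properties of Algorithm 1.

**Theorem 1.** *Let $F$ be a network of size $S$ satisfying (NB) and (ST). There is $\beta=\beta(B,\tau,\Lambda)\in(0,1)$ for which the following holds. Under (EN), it holds for every $\beta\in(0,1)$.*

*For suitable $\delta,\eta$ and every $n\ge2$, Algorithm 1 takes $O(Sn)$ operations, one evaluation of $G$ takes $O(S\log^6n)$ operations, and*
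$$\sup_x\mathsf E|F(x)-G(x)|^2\lesssim n^{-\beta},\qquad\mathsf E|\mu-\gamma(G)|^2\lesssim n^{-4}.$$
*Consequently, for every $\alpha>2/(1+\beta)$ and $\varepsilon\in(0,1)$, the mean $\gamma(F)$ can be computed with root mean squared error $\varepsilon$ in $O(S\varepsilon^{-\alpha})$ operations.*

The next theorem is our main result on MCMC.

**Theorem 2.** *Let $\pi\propto e^{-V}\gamma$, where $V$ and $f$ are networks of total size $S$ satisfying (NB) and (ST). Assume (SG). There is $\beta=\beta(B,\tau,\Lambda)\in(0,1)$ for which the following holds. If both networks satisfy (EN), it holds for every $\beta\in(0,1)$.*

*The control variate (3.3) is constructed in $O(Sn)$ operations and evaluated in $O(S\log^6n)$ operations. For all $n\ge2$ and $N\ge1$,*
$$\mathsf E\,V_\infty(f-g_n)\lesssim n^{-\beta},\qquad\mathsf E|\pi_N(f-g_n)-\pi(f)|^2\lesssim\frac{n^{-\beta}}N+n^{-4}.$$
*With $N=n$, the total cost of root mean squared error $\varepsilon$ is $O(S\varepsilon^{-2+c})$ for some $c>0$. Under (EN) it is $O(S\varepsilon^{-\alpha})$ for every $\alpha>1$.*

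Theorem 1 allows unbounded depth. It can therefore be applied to a Langevin sampler, viewed as a network whose input is the driving noise.

**Theorem 3.** *Let $\pi\propto e^{-V}\gamma$ and assume (LG). There is $c=c(B,\tau)>0$ such that, for every $\varepsilon\in(0,1)$, the expectation $\pi(f)$ can be computed with root mean squared error $\varepsilon$ in*
$$O\big(m^2d+m(m+d)\log^2(2m)\,\varepsilon^{-2+c}\big)$$
*operations.*

The term $m^2d$ is the cost of forming the Gram matrix. For $m\asymp d$, the factor $m(m+d)$ is the cost of one gradient evaluation.

Finally, one hidden layer is not enough.

**Theorem 4.** *Let $\pi=\gamma$ and $f(x)=\exp(d^{-1}\sum_i\cos x_i)$. For every integer $A\ge1$ there are $c_A>0$ and $d_A$ with the following property. Let $d\ge d_A$ and $\varepsilon=d^{-A}$. Let $g$ be a sum of $m\ge1$ square-integrable ridge functions $g_j(\langle w_j,x\rangle)$. If the average of $f-g$ over $N$ independent samples has root mean squared error at most $\varepsilon$, then*
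$$mN\ge c_A\,\varepsilon^{-2}/d.$$

This applies to $g=\Delta\varphi-\langle x,\nabla\varphi\rangle$ when $\varphi$ has one hidden layer, however it is trained. The same $f$ satisfies (NB) and (EN) uniformly in $d$, so Theorem 2 gives cost $O(d^2\varepsilon^{-\alpha})$ for every $\alpha>1$.

## 6. Conclusion

For the models above, deep control variates improve the exponent of the running time of MCMC uniformly in the dimension.

The results are theoretical, and we report no experiments. The constants grow rapidly with the norm bounds. Without (EN), the gain $c$ given by the proof is very small. The method needs the weights of the model, and it does not cover ReLU or ReCU activations.

Two questions remain open here. One is the optimal exponent under (EN). The other is whether (4.1) can be replaced by a bound on the spectral norm of the design alone.

## 7. Proofs

### 7.1. Proof of Theorem 1

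**Step 1: approximation error.** For $\boldsymbol l\in\mathbb N_0^k$,
$$\sum_{|\boldsymbol l|>J}2^{-|\boldsymbol l|/2}\le2^{-(1/2-\delta)J}\sum_{\boldsymbol l}2^{-\delta|\boldsymbol l|}=2^{-(1/2-\delta)J}(1-2^{-\delta})^{-k}.$$
Put $C_\delta=4B^2/(\tau(1-2^{-\delta}))\ge2$. Lemmas 5 and 6 and Minkowski's inequality give, for every $x$,
$$\big(\mathsf E|F(x)-G(x)|^2\big)^{1/2}\le C\rho^K+2B\,C_\delta^K\,2^{-(1/2-\delta)J}.\tag{7.1}$$

**Step 2: the mean.** Fix a tree with $k$ edges and a multi-index $\boldsymbol l$. Given $i_{\mathrm{pa}(v)}$, at most $2^{l_v}$ values of $i_v$ contribute to (3.1). Hence (3.2) is a linear combination of at most $2\cdot4^K\binom{J+K}K2^J$ products $\prod_{v=0}^ku_{q(v),i_v}$. They can be listed at a cost of $O(K+1)$ times this number. For a fixed tree and multi-index, the absolute values of the coefficients sum to at most $(2B)^k$.

If $a_i=0$, then $u_{q,i}$ is a constant bounded by $B\tau^{-q}$. Otherwise $I_i=\mathbb R$. In that case Cauchy's estimate shows that $u_{q,i}$ is a holomorphic function of $\langle a_i,x\rangle$, bounded by $B(2/\tau)^q$ on the closed strip of half-width $\tau/2$.

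Divide each factor by $B(2/\tau)^{q}$. Since $\sum_vq(v)=k\le J$, the absolute coefficients of the normalised products sum to at most
$$\sum_{k\le K}4^k\binom{J+k}k(2B)^kB^{k+1}(2/\tau)^k\le e^{C_1J},\qquad C_1=C_1(B,\tau).$$
Apply Lemma 9 to each product, with $Q=\lceil(C_1+3)J\rceil$. Conditionally on the matrices, Minkowski's inequality bounds the root mean squared error of $\mu$ by $Ce^{-3J}\lesssim n^{-2}$.

Suppose $J\ge1/\eta$. Then each product has at most $2\eta J$ factors. By Lemma 9 and the count above, this step costs at most
$$C\,d\,2^{J}\exp\{C_2\,\eta\log(2/\eta)\,J\},\qquad C_2=C_2(B,\tau).\tag{7.2}$$
For $J<1/\eta$ it costs $O(d)$.

**Step 3: choice of parameters.** Given $\delta$, choose $\eta=\eta(B,\tau,\delta)$ so small that
$$C_\delta^\eta\le2^\delta,\qquad \exp\{C_2\eta\log(2/\eta)\}\le2^\delta.$$
Then (7.2) is $O(d\,2^{(1+\delta)J})=O(Sn)$. By the alias method [23], each index is drawn in $O(1)$ operations after $O(S)$ preprocessing. The matrices therefore cost $O(SJ2^J)=O(Sn)$. Lemma 7 gives the cost of evaluating $G$.

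The bound (7.1) becomes $C\rho^{\eta J}+C2^{-(1/2-2\delta)J}$.

* In general, take $\delta=1/8$ and $\beta=\frac78\min\{\frac12,\,2\eta\log_2(1/\rho)\}$.
* Under (EN), given $\beta<1$, take $\delta$ with $(1-4\delta)(1-\delta)\ge\beta$. Then choose $\eta$ as above, and finally take $\rho=2^{-1/\eta}$ in Lemma 5.

For the last claim, let $\xi_1,\dots,\xi_n$ be fresh independent draws from $\gamma$. The estimator $\mu+n^{-1}\sum_j(F-G)(\xi_j)$ has mean squared error $O(n^{-1-\beta})$ and costs $O(Sn\log^6n)$. ∎

### 7.2. Proof of Theorem 2

**Step 1: the two integrands.** Place the networks for $V$ and $f$ side by side. One more neuron computes $F^0=e^{-V}$. Three more compute $F^1=\frac14\{(f+F^0)^2-(f-F^0)^2\}$.

The new neurons have no input weights and have entire activations. Their arguments are bounded in terms of $B$ for all $t\in[0,1]$. So (NB) holds with larger constants, and so does (EN) if it held before. Forward substitution in the at most four new rows gives (ST).

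Theorem 1 therefore applies to $F^0$ and $F^1$. In particular, $\epsilon_j=\mu^j-\gamma(F^j)$ satisfies $\mathsf E\epsilon_j^2\lesssim n^{-\beta}$.

**Step 2: bias and variance.** Since $Z\ge e^{-B}$ and
$$\pi(g_n)=Z^{-1}\{\gamma(G^1)-\mu^1-\hat\theta(\gamma(G^0)-\mu^0)\},$$
we have $\mathsf E\,\pi(g_n)^2\lesssim n^{-4}$. Next, $\pi(f)=\gamma(F^1)/\gamma(F^0)$ lies in $[-B,B]$, so $|\hat\theta-\pi(f)|\le e^B(|\epsilon_1|+B|\epsilon_0|)$. From (3.3),
$$e^{-V}(f-g_n-\hat\theta)=(F^1-G^1)-\hat\theta(F^0-G^0)+\epsilon_1-\hat\theta\epsilon_0+Z(\pi(f)-\hat\theta).$$
Each term on the right has second moment $O(n^{-\beta})$, uniformly in $x$. Hence $\mathsf E\operatorname{Var}_\pi(f-g_n)\lesssim n^{-\beta}$.

**Step 3: the chain.** Under (SG), the spectral theorem gives $N\operatorname{Var}_\pi[\pi_N(h)]\le2\kappa^{-1}\operatorname{Var}_\pi h$ for all $N$. The same bound follows for $V_\infty(h)$. Starting from $\gamma$ instead of $\pi$ multiplies the mean squared error by at most $\sup d\gamma/d\pi\le e^{2B}$. Apply these bounds to $h=f-g_n$, conditionally on $g_n$, and take expectations. ∎

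### 7.3. Proof of Theorem 3

Let $A$ be the matrix with rows $a_i^\top$, let $\Gamma=AA^\top\operatorname{diag}(\lambda)$, and write $\ell'(y)=(\ell_i'(y_i))_i$. Then $A\nabla V(x)=\Gamma\ell'(Ax)$, $\|\Gamma\|_\infty\le B$ and $0\le\ell_i''\le B/\tau$.

**Step 1: the diffusion.** Let
$$dX_s=-(X_s+\nabla V(X_s))\,ds+\sqrt2\,d\mathbb B_s,\qquad X_0\sim\gamma.$$
Let $O_s$ be the stationary Ornstein–Uhlenbeck process with the same starting point and noise. Then
$$X_s=O_s-\int_0^se^{-(s-r)}\nabla V(X_r)\,dr.\tag{7.3}$$
Since $V$ is convex, two solutions driven by the same noise approach each other at rate $e^{-s}$. Letting $s\to\infty$ in (7.3) bounds the Wasserstein distance between $\gamma$ and $\pi$ by $\sup\|\nabla V\|\le mB^3$. Here we used $\lambda_i\le B$, which follows from (4.1) with $r=0$.

The function $f$ is $C$-Lipschitz. Thus $|\mathsf Ef(X_T)-\pi(f)|\lesssim\varepsilon$ for $T=1+\lceil\log(m/\varepsilon)\rceil$.

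**Step 2: discretisation.** Let $h\le h_*:=\tau/(2B^2)$ be a power of $1/2$. Put $\alpha_j=(1-e^{-h})e^{-(j-1)h}$, so that $\sum_{j\ge1}\alpha_j=1$. Consider the Langevin chain
$$X^h_{k+1}=e^{-h}X_k^h-\alpha_1\nabla V(X_k^h)+(O_{(k+1)h}-e^{-h}O_{kh}),\qquad X_0^h=X_0,$$
and put $f^h=f(X^h_{T/h})$. The vectors $y_k^h=AX_k^h$ satisfy
$$y_k^h=AO_{kh}-\sum_{j<k}\alpha_{k-j}\Gamma\ell'(y_j^h).\tag{7.4}$$
Let $y_s=AX_s$. By (7.3) and (7.4), the errors $e_k=y_{kh}-y_k^h$ solve the system of Lemma 8. The entries of $D_j$ are secant slopes of the $\ell_i'$, and
$$R_k=-\int_0^{kh}e^{-(kh-r)}\Gamma\{\ell'(y_r)-\ell'(y_{h\lfloor r/h\rfloor})\}\,dr=-\Gamma\int_0^{kh}w(r)\,d\ell'(y_r).$$
The second equality is Fubini's theorem. The weight $w$ is deterministic and satisfies $0\le w(r)\le2he^{-(kh-r)}$.

By Itô's formula, $\ell_i'(y_{r,i})$ has a bounded diffusion coefficient, and its drift is bounded by $C(1+|y_{r,i}|)$. By (7.3), $|y_{r,i}|\le|\langle a_i,O_r\rangle|+B^2$. Hence every coordinate of $R_k$ has $L^q$ norm at most $C\sqrt q\,h$ for all $q\ge2$.

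Take $q=2+\log(mT/h)$ to bound the maximum over coordinates and times. Lemma 8 then gives
$$\mathsf E|f^h-f(X_T)|^2\lesssim Th^2\qquad\text{whenever }h\gtrsim\varepsilon/T.\tag{7.5}$$

**Step 3: the chain as a network.** The vector $O_0$ and the normalised innovations form a standard Gaussian input. By (7.4), $f^h$ is a network in this input, with the following structure.

* Neuron $(k,i)$ has activation $\ell_i'$ for $k<T/h$, and $\phi_i$ for $k=T/h$.
* Its input weights have norm $\|a_i\|$, and its weight on neuron $(j,i')$ is $-\alpha_{k-j}\Gamma_{ii'}$.
* A final linear neuron has weights $v_i$.

Thus (NB) holds. Lemma 8 with $D_j=t\operatorname{diag}(\ell_i''(s_{(j,i)}))$, followed by one substitution for the final neuron, gives (ST). The constants depend only on $B$ and $\tau$. The network has size $O(m(m+d)T^2h^{-2})$, and can be written down at that cost once $\Gamma$ is known.

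By Theorem 1, there is $c_1=c_1(B,\tau)\in(0,1)$ such that $\mathsf Ef^h$ can be computed with error $\varepsilon$ at cost
$$O\big(m(m+d)T^2h^{-2}\varepsilon^{-2+c_1}\big).\tag{7.6}$$

**Step 4: removing the bias.** Let $h_0$ be the largest power of $1/2$ not exceeding $\min(h_*,\varepsilon^{c_1/3})$. Put $h_l=2^{-l}h_0$, and let $l_*$ be the first index with $h_{l_*}\le\varepsilon/T$. Estimate $\mathsf Ef^{h_0}$ as in Step 3. For $1\le l\le l_*$, estimate $\mathsf E(f^{h_l}-f^{h_{l-1}})$ from
$$N_l=\lceil T\varepsilon^{-2}h_0^{1/2}h_l^{3/2}\rceil$$
independent pairs, the two chains in a pair sharing one path of $O$. Add these estimates.

By Step 1 and (7.5), the remaining bias is $O(\varepsilon)$. The corrections have total variance $O(\sum_lTh_l^2/N_l)=O(\varepsilon^2)$. Their cost is
$$O\Big(\sum_lN_l\,md\,T/h_l\Big)=O\big(md\,T^2(h_0\varepsilon^{-2}+\varepsilon^{-1})\big).$$
Together with (7.6) and the computation of $\Gamma$, the cost is $O(m^2d+m(m+d)T^2\varepsilon^{-2+c_1/3})$. Rescaling $\varepsilon$ by a constant proves the theorem with $c=c_1/4$. ∎

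### 7.4. Proof of Theorem 4

Let $\mathrm{He}_q$ be the monic Hermite polynomials. For $h\in L^2(\gamma)$ and $k$-element subsets $I,I'$ of $\{1,\dots,d\}$, put
$$\mathcal M(h)_{I,I'}=\gamma\Big(h\prod_i\mathrm{He}_{\mathbb 1_I(i)+\mathbb 1_{I'}(i)}(x_i)\Big).$$
These numbers occupy distinct positions in the order-$2k$ tensor of Hermite coefficients of $h$. Therefore $\operatorname{Var}_\gamma h\ge\|\mathcal M(h)\|_{\rm F}^2/(2k)!$. For a ridge function in direction $w$, that tensor is a multiple of $w^{\otimes2k}$. Hence $\mathcal M(g)$ has rank at most $m$.

Now $f=\prod_i\chi(x_i)$, where $\chi=e^{\cos(\cdot)/d}$ is even. So $\mathcal M(f)$ equals $\gamma(\chi\mathrm{He}_2)^k\gamma(\chi)^{d-k}$ times the identity. Jensen's inequality gives $\gamma(\chi)\ge1$, and $\gamma(\chi\mathrm{He}_2)=-e^{-1/2}/d+O(d^{-2})$. For large $d$, the Eckart–Young theorem yields
$$\operatorname{Var}_\gamma(f-g)\ge\frac{\binom dk-m}{(2k)!\,(2d)^{2k}}.$$

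If $m>\frac12\binom d{2A}$, then already $m\ge c_A\varepsilon^{-2}$. Otherwise choose $1\le k\le2A$ with $\frac12\binom d{k-1}<m\le\frac12\binom dk$. Then $m\operatorname{Var}_\gamma(f-g)\ge c_A/d$. The claim follows because $N\ge\varepsilon^{-2}\operatorname{Var}_\gamma(f-g)$. ∎

### 7.5. Auxiliary results

**Lemma 5.** *Assume (NB) and (ST). There is $\rho=\rho(B,\tau,\Lambda)<1$ such that, for every $K$, one can compute $\omega_0,\dots,\omega_K\in[0,1]$ in $O((K+1)^3)$ operations with*
$$\sup_x\Big|F(x)-\sum_{k\le K}\omega_kF_k(x)\Big|\le C\rho^K.$$
*Under (EN) this holds with $\omega_k=1$ for every $\rho\in(0,1)$, with $C$ depending on $\rho$.*

*Proof.* Put $r_0=\tau^2/(4\Lambda B^2)$ and $r=r_0/(2\Lambda B^2)$. Fix $x$, $t_0\in[0,1]$ and a complex $t$ with $|t-t_0|<r$. Write $s^0=s(t_0,x)$, and let $D$ be the matrix in (ST) at $(t_0,x)$. The vector $s^0+e$ solves (2.1) at $t$ if
$$e=(\mathrm I-t_0WD)^{-1}W\big[(t-t_0)\sigma(s^0+e)+t_0\{\sigma(s^0+e)-\sigma(s^0)-De\}\big].$$
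For $\|e\|_\infty\le r_0$, Cauchy's estimates bound the right side by $\Lambda B(Br+2Br_0^2/\tau^2)=r_0$. Brouwer's theorem gives a solution in this polydisc.

Since $W$ is strictly triangular, this solution is the one produced by the recursion (2.1). The recursion therefore stays in the domains $\mathcal N_\tau(I_i)$. By induction on $i$, the function $F(\cdot,x)$ is holomorphic and bounded by $B$ on $\mathcal N_r([0,1])$.

Following the idea of [5], set
$$\psi(z)=-\tfrac r2\log(1-az),\qquad a=1-e^{-2/r},\qquad R=(1-e^{-1-2/r})/a>1.$$
The Taylor coefficients of $\psi$ are non-negative, with $\psi(0)=0$ and $\psi(1)=1$. For $|z|\le R$ we have $-r/2\le\operatorname{Re}\psi\le1+r/2$ and $|\operatorname{Im}\psi|\le0.8r$. Thus $\psi(z)\in\mathcal N_r([0,1])$.

The $j$-th Taylor coefficient of $F(\psi(z),x)$ is therefore at most $BR^{-j}$ in modulus. All the coefficients sum to $F(x)$. Those with $j\le K$ sum to $\sum_{k\le K}\omega_kF_k(x)$, where
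$$\omega_k=\sum_{j\le K}[z^j]\psi(z)^k\in[0,1].$$
This proves the first claim with $\rho=1/R$.

Assume now (EN), and let $|t|\le1/\rho$. Neurons with a zero row have outputs bounded by $B$. If the outputs feeding neuron $i$ are bounded by $H$, then $|s_i(t,x)-s_i(0,x)|\le BH/\rho$. Its own output is then bounded by $M(1+BH/\rho)$. After $L$ such steps, $|F(t,x)|\le C$. Cauchy's estimate gives $|F_k|\le C\rho^k$. ∎

**Lemma 6.** *Assume (NB). For all $x$, $k$ and $\boldsymbol l\in\mathbb N_0^k$,*
$$\big(\mathsf E\,F_k(x;\Delta_1^{l_1},\dots,\Delta_k^{l_k})^2\big)^{1/2}\le B\,(4B^2/\tau)^k\,2^{-|\boldsymbol l|/2}.$$
*The sum of these random variables over all $\boldsymbol l$ converges in mean square to $F_k(x)$.*

*Proof.* For a random vector $Y$ put $[Y]=\max_i(\mathsf EY_i^2)^{1/2}$. Let $Y$ be independent of the draws with label $v$. Given $Y$, the number $(W_v^lY)_i$ is an average of $2^l$ i.i.d. variables with second moment $r_i\sum_j|w_{ij}|Y_j^2$. For $l\ge1$, the number $(\Delta_v^lY)_i$ is half the difference of two independent averages of $2^{l-1}$ such variables. Hence, for all $l\ge0$,
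$$[\Delta_v^lY]\le B2^{-l/2}[Y].$$

For a fixed tree, define recursively
$$Y^v=u_{q(v)}\odot\bigodot_{v':\,\mathrm{pa}(v')=v}\Delta_{v'}^{l_{v'}}Y^{v'}.$$
The tree contributes $Y_p^0$ to (3.1). The vector $Y^{v'}$ is independent of $\Delta_{v'}^{l_{v'}}$. Factors belonging to different children use disjoint labels, so they are independent as well. Since $\|u_q\|_\infty\le B\tau^{-q}$, induction gives
$$[Y^0]\le B^{2k+1}\tau^{-k}2^{-|\boldsymbol l|/2}.$$
Summing over at most $4^k$ trees proves the bound.

The series therefore converges absolutely in $L^2$. By multilinearity, its sum over $\{0,\dots,l\}^k$ is $F_k(x;W_1^l,\dots,W_k^l)$. This tends to $F_k(x)$ almost surely by the law of large numbers. ∎

**Lemma 7.** *If $K\le J$, then $G(x)$ can be evaluated in $O(SJ^6)$ operations.*

*Proof.* We compute with polynomials in $z$ modulo $z^{J+1}$. Let $\Delta_v(z)=\sum_{l\le J}z^l\Delta_v^l$. For $0\le v\le v'\le K$ and $0\le q\le K$, define vectors of polynomials by
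$$P^0_{v,v'}=\mathbb 1_{\{v=v'\}}(1,\dots,1)^\top,\qquad P^q_{v,v'}=\sum_{v<w\le v'}\big(\Delta_{v+1}(z)Y_{v+1,w}\big)\odot P^{q-1}_{w,v'},$$
$$Y_{v,v'}=\sum_{q\le K}u_q\odot P^q_{v,v'}.$$
By induction on $v'-v$, the vector $P^q_{v,v'}$ is the sum over ordered forests of $q$ trees on the labels $v+1,\dots,v'$. In the recursion, $w$ is the last label of the first tree. Likewise, $Y_{v,v'}$ is the sum over trees on the labels $v,\dots,v'$.

Thus the $p$-th entry of $Y_{0,k}$ is $F_k(x;\Delta_1(z),\dots,\Delta_k(z))$ modulo $z^{J+1}$. The sum of its coefficients is the inner sum in (3.2). The recursion uses $O(J^2)$ matrix–vector products and $O(J^4)$ entrywise products, each of cost $O(SJ^2)$. ∎

This recursion exhibits $G$ as a deep network of linear units and products, built on the ridge functions $u_{q,i}$.

The last lemma is an argument of Combes–Thomas type. It turns contraction in $\ell^2$ into stability in $\ell^\infty$.

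**Lemma 8.** *Assume (LG), and let $\Gamma$, $\alpha_j$ and $h\le h_*$ be as in Section 7.3. Let $D_j$ be diagonal matrices with entries in $[0,B/\tau]$. If*
$$e_k=R_k-\sum_{j<k}\alpha_{k-j}\Gamma D_je_j,\qquad 0\le k\le k_*,$$
*then $\max_k\|e_k\|_\infty\le C(B,\tau)\max_k\|R_k\|_\infty$.*

*Proof.* The vectors $z_k=e_k-R_k$ satisfy $z_0=0$ and
$$z_{k+1}=(e^{-h}\mathrm I-\alpha_1\Gamma D_k)z_k-\alpha_1\Gamma D_kR_k.$$
Since $\alpha_1\le h$, it suffices to show that every product $\Pi$ of $n$ matrices $e^{-h}\mathrm I-\alpha_1\Gamma D_k$ satisfies
$$\|\Pi\Gamma\|_\infty\le C(1+nh)^{B/2}e^{-nh}.\tag{7.7}$$
Indeed, $h$ times the sum of the right side over $n\ge0$ is bounded uniformly in $h$.

The matrix $A^\top\operatorname{diag}(\lambda)A$ has the same non-zero eigenvalues as $\Gamma$, so its norm is at most $B$. Moreover,
$$(e^{-h}\mathrm I-\alpha_1\Gamma D_k)A=A\big(e^{-h}\mathrm I-\alpha_1A^\top\operatorname{diag}(\lambda)D_kA\big).$$
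For $h\le h_*$, the last factor is symmetric with spectrum in $[0,e^{-h}]$. Hence $(\Pi\Gamma)_{ij}=\lambda_j\langle\tilde a_i,a_j\rangle$ for vectors with $\|\tilde a_i\|\le Be^{-nh}$. By the Cauchy–Schwarz inequality and (4.1),
$$\sum_{j:\,\mathsf d(i,j)\le r}|(\Pi\Gamma)_{ij}|\le B^2(1+r)^{B/2}e^{-nh}.$$

The norm $\max_i\sum_j|E_{ij}|e^{\mathsf d(i,j)}$ is submultiplicative, and it is at most $B$ for $E=\Gamma$. Therefore
$$\sum_{j:\,\mathsf d(i,j)>r}|(\Pi\Gamma)_{ij}|\le B\exp(nhB^2/\tau-r).$$
Taking $r=(1+B^2/\tau)nh$ proves (7.7). ∎

## Appendix A. Gaussian means of products of ridge functions

A tensor grid would need $Q^{O(k)}$ points for accuracy $e^{-Q}$. This is too many when $k$ is proportional to $Q$. We use instead a median of random lattice rules, in the spirit of [14]. In this appendix $\pi$ denotes the number $3.14\ldots$

**Lemma 9.** *Let $1\le k\le Q$ be integers and let $\|a_j\|\le B$ for $j\le k$. Let $\phi_1,\dots,\phi_k$ be real on $\mathbb R$, holomorphic near the strip $|\operatorname{Im}z|\le\tau$, and bounded by 1 on it. Then $\gamma(\prod_j\phi_j(\langle a_j,\cdot\rangle))$ can be computed with root mean squared error $Ce^{-Q}$, using $O(dk^2)+(CQ/k)^{Ck}$ operations and evaluations of the $\phi_j$. Here $C=C(B,\tau)$.*

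*Proof.* Gram–Schmidt orthogonalisation takes $O(dk^2)$ operations and reduces the problem to $\int_{\mathbb R^k}H$, where
$$H(y)=(2\pi)^{-k/2}e^{-\|y\|^2/2}\prod_j\phi_j((\Sigma y)_j).$$
The rows of the $k\times k$ matrix $\Sigma$ have norm at most $B$, and $H$ is a Schwartz function.

*Fourier decay.* Let $\hat H(\omega)=\int H(y)e^{-i\langle\omega,y\rangle}dy$. Shifting $y$ to $y-iv$ gives $|\hat H|\le e^{-\Psi}$, where
$$\Psi(\omega)=\max_{\|\Sigma v\|_\infty\le\tau}\big\{\langle\omega,v\rangle-\tfrac12\|v\|^2\big\}=\min_{\nu\in\mathbb R^k}\big\{\tau\|\nu\|_1+\tfrac12\|\omega-\Sigma^\top\nu\|^2\big\}.$$
The second equality is convex duality.

Round the coordinates of a minimiser to adjacent integers, independently and without bias. The expected $\ell^1$ norm is unchanged, and the expected quadratic term grows by at most $kB^2/8$. So some $\nu\in\mathbb Z^k$ attains the minimum up to $kB^2/8$. With $\vartheta=k/Q\le1$, it follows that
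$$\Xi:=\sum_{\xi\in\mathbb Z^k}e^{-\vartheta\Psi(2\pi\xi)}\le e^{kB^2/8}\sum_{\nu\in\mathbb Z^k}e^{-\vartheta\tau\|\nu\|_1}\sum_{\xi\in\mathbb Z^k}e^{-\vartheta\|2\pi\xi-\Sigma^\top\nu\|^2/2}\le(C/\vartheta)^{2k}.$$
The choice $v=(\tau/B)\xi/\|\xi\|$ gives $\Psi(2\pi\xi)\ge\tau/B$ for $\xi\neq0$. Also $\Psi(P\omega)\ge P\Psi(\omega)$ for $P\ge1$, because $\Psi$ is convex and $\Psi(0)=0$.

*The lattice rule.* Let $P$ be a prime and let $z$ be uniform on $\{0,\dots,P-1\}^k$. With braces denoting fractional parts, Poisson summation gives
$$\mathcal R:=\frac1P\sum_{j=0}^{P-1}\sum_{\nu\in\mathbb Z^k}H(\nu+\{jz/P\})=\sum_{\xi:\ \langle\xi,z\rangle\equiv0\ (\mathrm{mod}\ P)}\hat H(2\pi\xi).$$
Each $\xi\notin P\mathbb Z^k$ occurs in the last sum with probability $1/P$. Since $s\mapsto s^\vartheta$ is subadditive,
$$\mathsf E|\mathcal R-\hat H(0)|^\vartheta\le\frac\Xi P+\Xi\,e^{-\vartheta(P-1)\tau/B}\le\frac{C\,\Xi}{\vartheta P}.$$
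By Bertrand's postulate, some prime $P\le(C/\vartheta)^{3k}$ makes this at most $e^{-k}/8$. Such a prime can be found by trial division within the stated cost. Markov's inequality then gives $|\mathcal R-\hat H(0)|\le e^{-k/\vartheta}=e^{-Q}$ with probability at least $7/8$.

*Truncation.* Keep only those $\nu$ with $\|\nu\|_1\le5Q$. There are at most $2^k\binom{5Q+k}k\le(12eQ/k)^k$ of them. For the other $\nu$, and for $u\in[0,1)^k$, we have $\|\nu+u\|\ge4\sqrt Q$. The omitted part is therefore at most
$$e^{-4Q}\sup_u\sum_\nu(2\pi)^{-k/2}e^{-\|\nu+u\|^2/4}\le2^ke^{-4Q}\le e^{-3Q}.$$

Finally, take the median of $O(Q)$ independent copies of the truncated rule and project it onto $[-1,1]$. By Hoeffding's inequality, its error exceeds $2e^{-Q}$ with probability at most $e^{-2Q}$. This gives the stated accuracy. Factors polynomial in $Q$ are absorbed in $(CQ/k)^{Ck}$. ∎

## References

1. K. Anand, W. Feng, G. Freifeld, H. Guo, J. Wang. Approximate counting for spin systems in sub-quadratic time. *TheoretiCS*, 2025.
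2. R. Assaraf, M. Caffarel. Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83, 1999.
3. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
4. A. R. Barron, J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
5. A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.
6. A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556.
7. D. Belomestny, A. Goldman, A. Naumov, S. Samsonov. Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111.
8. D. Belomestny, L. Iosipoi, E. Moulines, A. Naumov, S. Samsonov. Variance reduction for Markov chains with application to MCMC. *Stat. Comput.* 30, 2020.
9. X. Chen, Z. Chen, K. Liu, X. Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235.
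10. S. L. Cotter, G. O. Roberts, A. M. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.* 28, 2013.
11. J. Dick, R. N. Gantner, Q. T. Le Gia, C. Schwab. Higher order quasi-Monte Carlo integration for Bayesian PDE inversion. *Comput. Math. Appl.* 77, 2019.
12. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
13. M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer, K. C. Zygalakis. Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. *Stat. Comput.* 30, 2020.
14. T. Goda, P. L'Ecuyer. Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. *SIAM J. Sci. Comput.* 44, 2022.
15. A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* 132, 2016.
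16. M. Longo, S. Mishra, T. K. Rusch, C. Schwab. Higher-order quasi-Monte Carlo training of deep neural networks. arXiv:2009.02713.
17. A. Mira, R. Solgi, D. Imparato. Zero variance Markov chain Monte Carlo for Bayesian estimators. *Stat. Comput.* 23, 2013.
18. C. Miranda, J. Schütte, D. Sommer, M. Eigel. Approximating Langevin Monte Carlo with ResNet-like neural network architectures. arXiv:2311.03242.
19. C. J. Oates, J. Cockayne, F.-X. Briol, M. Girolami. Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25, 2019.
20. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
21. S. Si, C. J. Oates, A. B. Duncan, L. Carin, F.-X. Briol. Scalable control variates for Monte Carlo methods via stochastic optimization. arXiv:2006.07487.
22. S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1963.
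23. M. D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Eng.* 17, 1991.
24. W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179.
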